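# Global Geometry of Least Squares for Unmixing Point Spread Functions at Every Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpositions of point spread functions (PSFs) of unknown shapes are usually fitted by nonlinear least squares, for which the available guarantees are local. We prove that this problem is globally stable, and solvable from any initialization, at *every* positive separation $\Delta$, however strongly the PSFs overlap. The stability constant depends neither on the number of spikes nor on their dynamic range. The theory covers Gaussian, Lorentzian, Voigt and Moffat kernels in any dimension, and allows the locations to be unknown. It rests on one explicit linear filter that narrows all kernels of a family at once, without knowing their widths. After filtering, blockwise variable projection converges globally at a linear rate. We also determine the price of this decoupling. For spectra $e^{-s|\omega|^\beta}$, the optimal filter gain is $\exp(\Theta(\Delta^{-2\beta/(2-\beta)}))$ if $\beta<2$ and $\exp\exp(\Theta(\Delta^{-2}))$ if $\beta=2$. If $\beta>2$, no such filter exists for small $\Delta$. The same three laws give the worst-case conditioning of dictionaries of inhomogeneously broadened lines, so the Gaussian is exactly the critical kernel.

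## I. Introduction

PSF unmixing is the task of decomposing a signal into translated kernels whose amplitudes and shapes are unknown. It arises when each species in a spectrum has its own line width, or when the blur of a microscope changes from one emitter to the next. The model is linear in the amplitudes and nonlinear in the shapes, and it is commonly fitted by least squares or by variable projection [4].

Michelena, Ferreira Da Costa and Picheral [1], [2] bound the radius of a region around the ground truth on which the loss is strongly convex; see [3] for a known PSF. In [1], the separation $\Delta$ provides upper bounds on the dictionary and its derivatives. The radius also involves the smallest eigenvalue of the Hessian, which is not estimated there. Two questions therefore remain. Does separation alone guarantee stable recovery, whatever the number of spikes? Can the solution be found without a good initial guess? Diagonal dominance cannot settle either question when $\Delta$ is small compared with the widths, which is when unmixing is most needed.

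For a single known kernel, stability at every separation is classical: one divides out the spectrum and applies Ingham's inequality [5], [6]. Qiao et al. [7] use a Fourier method to learn mixtures of identical Gaussians at small separation, and they leave general Gaussians open. With different widths there is no common spectrum to divide out. Deconvolving the narrowest kernel leaves the others wide, while deconvolving the widest makes the others blow up.

Earlier results for unequal Gaussian widths carry other restrictions. They cost a factor exponential in the number of components [8], need a separation at least comparable to the widths [9], fix the number of components [10], or establish identifiability without a rate [11]. Closest to our approach, Chrétien and Tyagi [12] extract groups of Gaussians one after another, each from its own frequency band. They allow different groups to overlap, but the widths must be known, and the bounds deteriorate with the number of groups and as widths approach one another.

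We retain their idea that different widths should be read at different frequencies, and realize it with a single filter for a continuum of unknown shapes. Line narrowing by self-deconvolution or differentiation is an old practice in spectroscopy [13], and our filter acts much like a Carleman weight for the heat equation. The passage from a restricted isometry to global convergence follows a pattern familiar from sparse recovery [14], [15]. This article makes three contributions.

- We construct a filter that concentrates every kernel of a family, and every difference of two kernels, in an arbitrarily small neighborhood of its centers. It yields global stability of ordinary least squares at every separation, together with the Hessian lower bound left open in [1].
- We prove that two blockwise variable projection schemes on the filtered loss converge linearly from any initialization. The first treats the grouped model of [1]. The second also recovers the locations and the number of spikes.
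- We show that the gain of the filter is optimal, up to constants in the top exponent, and that Gaussian spectral decay is the threshold beyond which the phenomenon disappears.

Section II introduces the filter and proves stability. Section III treats the algorithms, Section IV proves optimality, and Section V concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathbb R^n)$, and $\hat f(\xi)=\int f(t)e^{-it\cdot\xi}dt$. Radial functions of $\xi$ are written as functions of $\omega=|\xi|$, and $\mathcal D=\omega\,d/d\omega$. The positive constants $c,C$ may change from line to line and depend only on the kernel family.

## II. Global Geometry of Unmixing Problems

### A. Problem Formulation

Let $X$ be a compact subset of a Euclidean space. Let $x\mapsto g_x$ be a continuous map from $X$ to the real radial functions in $L^2(\mathbb R^n)$. A *configuration* $\theta$ is a finite set of spikes $(\tau_k,x_k,y_k)\in\mathbb R^n\times X\times\mathbb R$, each with a location, a shape and an amplitude. It generates the signal
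$$A(\theta)=\sum_k y_k\,g_{x_k}(\cdot-\tau_k).$$
Let $\Theta_\Delta$ be the set of configurations whose locations are at least $\Delta$ apart. We fix $\Delta\in(0,1]$ and observe
$$z=A(\theta^\star)+w,\qquad \theta^\star\in\Theta_\Delta,\quad w\in L^2(\mathbb R^n).$$
The least squares loss is $\mathcal L(\theta)=\|z-A(\theta)\|^2$.

In the *grouped model* of [1], the locations are known and form $p$ groups of $q$ spikes. Group $i$ has one shape $x_i$ and an amplitude vector $\mathbf y_i\in\mathbb R^q$. Sampled observations are treated in Section III-C.

**Definition 1 (Admissible family).** The family $(g_x)$ is *admissible* if there are $\omega_0,C_0>0$, $b\ge0$, $\alpha\in(0,2)$ and an integer $J\ge\max(n,2)$ such that the following hold for all $x,x'\in X$.

- **(A1)** For $\omega\ge\omega_0$, $\hat g_x(\omega)=\pm\exp(-s_x\omega^2-\psi_x(\omega))$. The sign is fixed, $s_x\in[0,b]$, and $\psi_x$ is smooth with $|\mathcal D^j\psi_x|\le C_0\omega^\alpha$ for $0\le j\le J$.
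- **(A2)** For $\omega\ge\omega_0$, the function $\chi=\log(\hat g_x/\hat g_{x'})$ satisfies $|\mathcal D^{J+1}\chi|\le C_0\sum_{j=1}^J|\mathcal D^j\chi|$.
- **(A3)** On the band $B=\{2\omega_0\le|\xi|\le3\omega_0\}$, for all real $y,y'$,
$$|y-y'|+|y'|\,|x-x'|\le C_0\|y\hat g_x-y'\hat g_{x'}\|_{L^2(B)}.$$

These conditions concern the kernels only, and involve neither a support nor a separation. Appendix B verifies them for the following families:

1. $\hat g_x=\exp(-\sum_l x_l\omega^{\alpha_l})$, with finitely many distinct $\alpha_l\in(0,2]$, $x_l\ge0$ and $0\notin X$. This includes Gaussian, Lorentzian and two-parameter Voigt profiles.
2. The Moffat kernels $(1+|t/x|^2)^{-\mu}$ with $\mu>n/2$, where $X\subset(0,\infty)$.
3. For $n=1$, the kernels $\exp(-|t/x|^\mu)$ with $\mu>0$ and $\mu\notin\{4,6,8,\dots\}$, where $X\subset(0,\infty)$. This includes every exponent tested in [1].

To compare $\theta\in\Theta_{\Delta/2}$ with $\theta^\star$, we pair a spike of $\theta$ with a spike of $\theta^\star$ when their locations are less than $\Delta/4$ apart. Each spike has at most one partner. The *unmixing error* is defined by
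$$\rho(\theta,\theta^\star)^2=\sum_{\text{pairs}}\Big(|y-y^\star|^2+|y^\star|^2\big(|x-x^\star|^2+|\tau-\tau^\star|^2\big)\Big)+\sum_{\text{unpaired}}|y|^2,$$
where the last sum runs over both configurations. It is a spike-by-spike version of the unmixing metric of [1].

### B. A Filter That Narrows All Kernels at Once

Fix a smooth cutoff $0\le\kappa\le1$, equal to $0$ on $[0,\omega_0]$ and to $1$ on $[2\omega_0,\infty)$. Let $K\ge4\omega_0$ be a large constant. For a target width $r\in(0,1]$, let $H$ be the filter with frequency response
$$h(\omega)=\kappa(\omega)\exp\Big(r^2\omega^2\Big(\frac12+\log\frac M\omega\Big)\Big),\qquad M=K\,r^{-2/(2-\alpha)}e^{b/r^2}.\tag{1}$$
Then $h\ge1$ on $B$. The maximum of $h$, attained at $\omega=M$, is the *gain* $\Gamma=\exp(r^2M^2/2)$.

The reason for this choice is the identity
$$r^2\omega^2\log\frac M\omega-s\omega^2=r^2\omega^2\log\frac{Me^{-s/r^2}}{\omega}.\tag{2}$$
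A Gaussian blur changes nothing in (1) except the value of $M$. Each filtered kernel is thus a wave packet with an envelope of width about $r$, and its original width is encoded in the carrier frequency.

**Definition 2 (Cell).** A *cell* is a function $f=y\,g_x(\cdot-\tau)-y'g_{x'}(\cdot-\tau')$, together with its center set $T=\{\tau,\tau'\}$. A single spike is a cell with $y'=0$ and $\tau'=\tau$. A function $\varphi$ is *$r$-localized at $T$* if
$$\int\operatorname{dist}(t,T)^{2n}|\varphi(t)|^2dt\le r^{2n}\|\varphi\|^2 .$$

**Theorem 1 (Simultaneous narrowing).** *For every admissible family there are $K$ and $C_1$ such that, for every $r\in(0,1]$ and every cell $f$, the function $Hf$ is $C_1r$-localized at the center set of $f$.*

*Proof.* The proof applies Laplace's method around the carrier frequency given by (2). It is carried out in Appendix A. ∎

The bound is relative to $\|Hf\|$, even when the two terms of $f$ nearly cancel. This is what makes the results below both global and Lipschitz.

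### C. Decoupling and Stability of Least Squares

**Lemma 1 (Almost orthogonality).** *Let $T_1,T_2,\dots$ be finitely many finite sets at mutual distances at least $D$. Let $\varphi_k$ and $\varphi_k'$ be $r$-localized at $T_k$, with $r\le D$. Then, with $C_n$ depending only on $n$,*
$$\Big|\sum_{k\ne l}\langle\varphi_k,\varphi'_l\rangle\Big|\le C_n\Big(\frac rD\Big)^n\Big(\sum_k\|\varphi_k\|^2\Big)^{1/2}\Big(\sum_k\|\varphi_k'\|^2\Big)^{1/2}.$$

*Proof.* Put $d_k(t)=\operatorname{dist}(t,T_k)$. Split $\varphi_k$ into its *core*, the restriction to $\{d_k<D/2\}$, and the remaining *tail* $q_k$. The cores have disjoint supports. By Cauchy–Schwarz,
$$\Big|\sum_kq_k(t)\Big|^2\le\Big(\sum_{k:\,d_k(t)\ge D/2}d_k(t)^{-2n}\Big)\sum_kd_k(t)^{2n}|\varphi_k(t)|^2 .$$
Choose in each $T_k$ a point nearest to $t$. These points are $D$-separated, so a count over dyadic shells bounds the first factor by $C_nD^{-2n}$. Hence both $\|\sum q_k\|^2$ and $\sum\|q_k\|^2$ are at most $C_n(r/D)^{2n}\sum\|\varphi_k\|^2$. The same holds for the primed family.

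Write the sum to be estimated as $\langle\sum\varphi_k,\sum\varphi_l'\rangle-\sum\langle\varphi_k,\varphi_k'\rangle$ and expand. The terms containing two cores cancel. All other terms contain a tail, and Cauchy–Schwarz concludes. ∎

From now on we take $r=c_0\Delta$, where $c_0$ is small and depends only on the family. The gain then satisfies
$$\log\Gamma\le C\,\Delta^{-2\alpha/(2-\alpha)}\exp(Cb/\Delta^2).\tag{3}$$
Let $f_k$ and $f_k'$ be cells with common center sets $T_k$, at mutual distances at least $\Delta/4$. Theorem 1 and Lemma 1 give
$$\Big|\sum_{k\ne l}\langle Hf_k,Hf'_l\rangle\Big|\le\frac19\Big(\sum_k\|Hf_k\|^2\Big)^{1/2}\Big(\sum_k\|Hf_k'\|^2\Big)^{1/2},\tag{4}$$
and in particular
$$\frac89\sum_k\|Hf_k\|^2\le\Big\|\sum_kHf_k\Big\|^2\le\frac{10}9\sum_k\|Hf_k\|^2.\tag{5}$$

**Lemma 2 (One cell).** *Every cell with $|\tau-\tau'|\le1$ satisfies*
$$|y-y'|+|y'|\,\big(|x-x'|+|\tau-\tau'|\big)\le C\|Hf\|.$$

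*Proof.* Translate so that $\tau'=0$. Choose $\epsilon=\pm1$ with $\epsilon yy'\ge0$, and put $m(\xi)=\epsilon e^{-i\tau\cdot\xi}-1$. Then
$$\hat f=e^{-i\tau\cdot\xi}\,(y\hat g_x-\epsilon y'\hat g_{x'})+m\,y'\hat g_{x'}.\tag{6}$$
For $\omega\ge\omega_0$, the first term has modulus $\big||y\hat g_x|-|y'\hat g_{x'}|\big|\le|\hat f|$. The second therefore has modulus at most $2|\hat f|$.

On $B$ we have $h\ge1$ and $|\hat g_{x'}|\ge c$. So (A3) gives
$$|y-\epsilon y'|+|y'||x-x'|+|y'|\,\|m\|_{L^2(B)}\le C\|Hf\|.$$
For $|\tau|\le1$, compactness and a first-order expansion at $\tau=0$ show that $\|m\|_{L^2(B)}\ge c|\tau|$ if $\epsilon=1$, and $\|m\|_{L^2(B)}\ge c$ if $\epsilon=-1$. The claim follows in both cases. ∎

**Theorem 2 (Global stability at every separation).** *For an admissible family, any $\Delta\in(0,1]$, and all $\theta^\star\in\Theta_\Delta$ and $\theta\in\Theta_{\Delta/2}$,*
$$\rho(\theta,\theta^\star)\le C\|H(A(\theta)-A(\theta^\star))\|\le C\,\Gamma\,\|A(\theta)-A(\theta^\star)\|,$$
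*where $\Gamma$ obeys (3).*

*Proof.* The difference $A(\theta)-A(\theta^\star)$ is a sum of cells, one for each pair and one for each unpaired spike. By the pairing rule, their center sets are at mutual distances at least $\Delta/4$. Apply (5) and Lemma 2. ∎

**Corollary 1 (Least squares recovery).** *Every $\hat\theta\in\Theta_{\Delta/2}$ with $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)$ satisfies $\rho(\hat\theta,\theta^\star)\le C\Gamma\|w\|$.*

*In the grouped model with $w=0$, suppose that the shapes $x_i^\star$ are interior to $X$ and that $\mathcal L$ is twice differentiable at $\theta^\star$. Then, for all $p$ and $q$,*
$$\lambda_{\min}(\nabla^2\mathcal L(\theta^\star))\ge c\,\Gamma^{-2}\min\big(1,\min_i|\mathbf y_i^\star|^2\big).$$

*Proof.* In the first case, $\|A(\hat\theta)-A(\theta^\star)\|\le2\|w\|$. In the second, Theorem 2 reads
$$\mathcal L(\theta)\ge c\,\Gamma^{-2}\sum_i\big(|\mathbf y_i-\mathbf y_i^\star|^2+|\mathbf y_i^\star|^2|x_i-x_i^\star|^2\big),$$
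with equality at $\theta^\star$. ∎

### Discussion

Corollary 1 concerns the ordinary, unfiltered loss, and the filter appears only in its proof. It shows that no admissible family has a positive separation below which uniform stability breaks down. Inequality (5) says more: in the filtered norm, errors committed at different spikes are nearly orthogonal, however large they are. The next section turns this into algorithms.

## III. Variable Projection from Arbitrary Initializations

We now minimize the filtered loss $\mathcal L_H(\theta)=\|H(z-A(\theta))\|^2$ one block at a time. In each block the amplitudes are eliminated by a pseudo-inverse. What remains is a search over a set whose dimension does not depend on the number of spikes. A tolerance $\eta$ allows this search to be inexact, for instance on a grid.

### A. Known Support

In the grouped model, one iteration updates all groups in parallel. The new pair $(x_i,\mathbf y_i)$ minimizes $\mathcal L_H$ over $X\times\mathbb R^q$, up to an additive error $\eta^2/p$, with the other groups held at their old values.

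**Theorem 3 (Global convergence, known support).** *For an admissible family, any $\Delta\in(0,1]$ and any initialization $\theta^0$, the iterates satisfy*
$$\rho(\theta^j,\theta^\star)\le C\Big(2^{-j}\|H(A(\theta^0)-A(\theta^\star))\|+\|Hw\|+\eta\Big).$$

*Proof.* Let $f_k$ be the true spike minus the current spike at location $k$. Put $e^2=\sum_k\|Hf_k\|^2$, and let $E_i$ be the sum of the $Hf_k$ over group $i$. The same quantities after one iteration are marked with $+$.

Comparing the update of group $i$ with its true value gives
$$\|E_i^++R_i\|^2\le\|R_i\|^2+\eta^2/p,\qquad R_i=Hw+\sum_{l\ne i}E_l .$$
Expanding and summing over $i$,
$$\sum_i\|E_i^+\|^2\le2\Big|\sum_{i\ne l}\langle E_i^+,E_l\rangle\Big|+2\Big\|\sum_iE_i^+\Big\|\,\|Hw\|+\eta^2 .$$
The sum over $i\ne l$ equals the sum over all pairs of distinct locations, minus the sums over such pairs within each group. By (4) and Cauchy–Schwarz, its modulus is at most $\frac29e_+e$. With (5),
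$$\tfrac89e_+^2\le\tfrac49e_+e+2\sqrt{10/9}\;e_+\|Hw\|+\eta^2,$$
so $e_+\le e/2+3\|Hw\|+2\eta$. Iterate this inequality, then use (5) for the initial value and Lemma 2 for the final one. ∎

### B. Unknown Support

Suppose now that we only know a compact set $V$ containing the true locations. Let $P$ be the largest cardinality of a $\Delta/2$-separated subset of $V$.

An *exchange* selects $(\tau,x,y)\in V\times X\times\mathbb R$ and deletes all spikes at distance less than $\Delta/2$ from $\tau$. It then inserts $(\tau,x,y)$ if $y\ne0$. Exchanges preserve $\Theta_{\Delta/2}$. One iteration chooses among all exchanges and the option of doing nothing, so as to minimize $\mathcal L_H$ up to an error $\eta^2/P$.

**Theorem 4 (Global convergence, unknown support).** *For an admissible family, any $\Delta\in(0,1]$ and any $\theta^0\in\Theta_{\Delta/2}$ located in $V$, possibly empty,*
$$\rho(\theta^j,\theta^\star)\le C\Big(e^{-j/(8P)}\mathcal L_H(\theta^0)^{1/2}+\|Hw\|+\eta\Big).$$

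*Proof.* For the current configuration $\theta$, put $E=H(A(\theta^\star)-A(\theta))$, $W=Hw$ and $R=E+W$. Consider the following exchanges, at most $2P$ in number:

- for each true spike, the exchange that inserts it;
- for each spike of $\theta$ at distance at least $\Delta/2$ from all true locations, the exchange with $y=0$ at its location, which deletes only that spike.

The $i$-th exchange replaces $R$ by $R-E_i$, for some $E_i$. The open balls of radius $\Delta/2$ around the true locations are disjoint. Hence the $E_i$ are sums over the parts of a partition of the filtered cells that make up $E$. It follows that $\sum E_i=E$, and (5) gives $\sum\|E_i\|^2\le\frac54\|E\|^2$.

The decreases of the loss therefore add up to
$$\sum_i\big(2\langle R,E_i\rangle-\|E_i\|^2\big)\ge\tfrac34\|R\|^2+\tfrac12\langle R,W\rangle-\tfrac54\|W\|^2\ge\tfrac12\big(\|R\|^2-3\|W\|^2\big).$$
If the right side is positive, one of the exchanges achieves at least a fraction $1/(2P)$ of it. Otherwise we compare with doing nothing. In both cases,
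$$\mathcal L_H(\theta^{j+1})\le\Big(1-\frac1{4P}\Big)\mathcal L_H(\theta^j)+\frac{3\|W\|^2+4\eta^2}{4P}.$$
Iterate, and apply Theorem 2 with $\|E\|\le\|R\|+\|W\|$. ∎

In particular, without noise, a configuration that no single exchange improves has zero unmixing error.

### C. Sampled Observations

Partition $\mathbb R^n$ into cubes of side $\delta$, and retain finitely many that cover the $L$-neighborhood of the support. Let $Sf$ equal the value of $f$ at the center of each retained cube, and zero elsewhere. Thus $\|Sf\|$ is $\delta^{n/2}$ times the Euclidean norm of the samples.

**Proposition 1.** *Consider the grouped model with an admissible family and a convex set $X$. Suppose that $g_x(t)$ and $\nabla_xg_x(t)$ are continuous in $(x,t)$ and bounded by $C(1+|t|)^{-n-\gamma}$ for some $\gamma>0$. If $\delta$ and $1/L$ are below a threshold depending only on the family and on $\Delta$, then Theorems 2 and 3 and Corollary 1 hold with $A,z,w$ replaced by $SA,Sz,Sw$.*

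*Proof.* A cell at $\tau_k$ is a translate of $(y-y')g_x+y'(g_x-g_{x'})$. By Lemma 2, the functions $f_k(\cdot+\tau_k)/\|Hf_k\|$ are equicontinuous and bounded by $C(1+|t|)^{-n-\gamma}$. Hence
$$|(I-S)f_k(t)|\le o(1)\,\|Hf_k\|\,(1+|t-\tau_k|)^{-n-\gamma/2},$$
uniformly as $\delta,1/L\to0$. Cauchy–Schwarz and the separation then give
$$\Big\|\sum_kH(I-S)f_k\Big\|^2\le o(1)\sum_k\|Hf_k\|^2$$
for every subset of the locations, with $o(1)$ depending only on the family and on $\Delta$.

We may take $c_0$ so small that (4) holds with $1/10$ in place of $1/9$. Then (4), (5) and Lemma 2 remain true for $HS$. The proofs use nothing else. ∎

## IV. Optimality of the Gain

The bound (3) is much larger than its counterpart for one known kernel. We show that this reflects a real loss of conditioning.

Let $n=1$, $\beta>0$ and $0<a<b$, and define $k_s$ by $\hat k_s(\xi)=e^{-s|\xi|^\beta}$. An *inhomogeneously broadened line* is a mixture $k_\nu=\int k_s\,d\nu(s)$, where $\nu$ is a probability measure on $[a,b]$. We study two quantities.

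- $\sigma_\beta(\Delta)$ is the infimum of $\|\sum_jy_jk_{\nu_j}(\cdot-\tau_j)\|$ over finite $\Delta$-separated supports, measures $\nu_j$ and unit vectors $(y_j)$. It is the worst smallest singular value of a dictionary of such lines.
- $\Gamma_\beta(r)$ is the infimum of $\|h\|_\infty$ over all filters for which every $Hk_s$, $s\in[a,b]$, is $r$-localized at $0$ and has norm at least $1$. It is $\infty$ if there is no such filter.

**Theorem 5 (The Gaussian is critical).** *Let $\Lambda(\Delta)$ denote either $1/\sigma_\beta(\Delta)$ or $\Gamma_\beta(\Delta)$. For all sufficiently small $\Delta$, with implied constants depending only on $a,b,\beta$,*
$$\begin{cases}\log\Lambda(\Delta)\asymp\Delta^{-2\beta/(2-\beta)}&\text{if }\beta<2,\\[2pt] \log\log\Lambda(\Delta)\asymp\Delta^{-2}&\text{if }\beta=2,\\[2pt] \Lambda(\Delta)=\infty&\text{if }\beta>2.\end{cases}$$
*The lower bounds on $1/\sigma_\beta$ already hold for equispaced spikes with three distinct profiles.*

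*Proof.* We bound $\Gamma_\beta$ from above, show that $1/\sigma_\beta(Cr)\le2\Gamma_\beta(r)$, and bound $1/\sigma_\beta$ from below.

*Upper bound.* For $\beta<2$, the family $(k_s)$ is admissible with $\alpha=\beta$ and no Gaussian part. For $\beta=2$ it is admissible with $\alpha=1$. Theorem 1, Lemma 2 and (1) give the stated upper bounds on $\Gamma_\beta$.

*Filters control mixtures.* Let $h$ be a filter as in the definition of $\Gamma_\beta(r)$. The functions $F_s=h\hat k_s$ have derivatives in $L^2$. For $s,s'\in[a,b]$ put $\bar s=(s+s')/2$ and $\phi=\frac12(s'-s)|\xi|^\beta$. Then $F_s=e^{\phi}F_{\bar s}$ and $F_{s'}=e^{-\phi}F_{\bar s}$. Hence, almost everywhere,
$$F_s\overline{F_{s'}}=|F_{\bar s}|^2,\qquad \operatorname{Re}\big(\partial_\xi F_s\,\overline{\partial_\xi F_{s'}}\big)=|\partial_\xi F_{\bar s}|^2-|F_{\bar s}\,\partial_\xi\phi|^2\le|\partial_\xi F_{\bar s}|^2 .$$
Integrate in $\xi$ and against $d\nu(s)\,d\nu(s')$. By Plancherel's theorem, $Hk_\nu$ is $r$-localized at $0$ and has norm at least $1$. Lemma 1 now gives $\sigma_\beta(Cr)\ge1/(2\|h\|_\infty)$.

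*Lower bound.* Put $\varpi=2\pi/(5\Delta)$ and $\lambda_l=(l\varpi)^\beta$ for $l\ge0$. Define
$$s_0=b,\qquad s_{l+1}=s_l-\frac8{\lambda_{l+1}-\lambda_l}.$$
Then $b-s_L\le C\Delta^\beta\sum_{l=1}^Ll^{1-\beta}$. For small $\Delta$ we therefore have $s_L\ge a$ with
$$L=\lfloor c\Delta^{-\beta/(2-\beta)}\rfloor\ \ (\beta<2),\qquad L=\lfloor e^{c/\Delta^2}\rfloor\ \ (\beta=2),\qquad L\text{ arbitrary}\ \ (\beta>2).\tag{7}$$

Let $\ell_m(\lambda)=c_m-s_m\lambda$, with intercepts chosen so that $\ell_0(0)=0$ and $\ell_m=\ell_{m+1}$ at $(\lambda_m+\lambda_{m+1})/2$. The increasing function $\ell_{m+1}-\ell_m$ equals $-4$ at $\lambda_m$ and $4$ at $\lambda_{m+1}$. Telescoping gives
$$\ell_m(\lambda_l)-\ell_l(\lambda_l)\le-4|m-l|.$$
So the matrix $\mathbf E=(e^{\ell_m(\lambda_l)-\ell_l(\lambda_l)})_{0\le l,m\le L}$ has unit diagonal and off-diagonal row sums below $1/20$.

For any $d\in[1,5]^{L+1}$, the vector $\mathbf E^{-1}d$ is within $5/19$ of $d$ in each coordinate, hence positive. The positive measure $\nu=\sum_m(\mathbf E^{-1}d)_m\,e^{c_m}\delta_{s_m}$ on $[a,b]$ satisfies
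$$\int e^{-s\lambda_l}d\nu(s)=d_l\,e^{\ell_l(\lambda_l)},\qquad0\le l\le L .$$

Construct $\nu_0,\nu_1,\nu_2$ in this way from vectors $d^0,d^1,d^2$, where
$$(d_l^0,d_l^1,d_l^2)=(4,1,1),\quad(1,\,2+\sqrt5,\,1),\quad(1,\,1,\,2+\sqrt5)$$
for $l\equiv0$, $l\equiv\pm1$ and $l\equiv\pm2\pmod 5$ respectively. In each case $d^0_l=2d_l^1\cos\frac{2\pi l}5+2d_l^2\cos\frac{4\pi l}5$. The three measures have masses $4,1,1$, as the case $l=0$ shows. Set
$$f=-k_{\nu_0}+\sum_\pm k_{\nu_1}(\cdot\pm\Delta)+\sum_\pm k_{\nu_2}(\cdot\pm2\Delta).$$
This is a combination of five lines with amplitudes $(1,1,-4,1,1)$. By construction $\hat f(l\varpi)=0$ for $|l|\le L$, and $|\hat f(\xi)|\le8e^{-a|\xi|^\beta}$.

Repeat $f$ a total of $Q$ times with period $5\Delta$. The amplitude vector has squared norm $20Q$. Plancherel's theorem and Fejér's theorem, applied to the continuous $\varpi$-periodization of $|\hat f|^2$, give
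$$\sigma_\beta(\Delta)^2\le\lim_{Q\to\infty}\frac1{20Q}\Big\|\sum_{j=1}^Qf(\cdot-5j\Delta)\Big\|^2=\frac1{100\Delta}\sum_{|l|>L}|\hat f(l\varpi)|^2\le e^{-a\lambda_L}$$
for small $\Delta$. Substituting (7) completes the proof. ∎

### Discussion

If all lines share one profile, Ingham's inequality bounds the smallest singular value below by $\exp(-C\Delta^{-\beta})$, for every $\beta$. Allowing the profile to vary therefore changes the law itself. For Lorentzian mixtures, $\Delta^{-1}$ becomes $\Delta^{-2}$ in the exponent. For Gaussian mixtures, the worst-case separation that can be handled with noise amplification $\Lambda$ is of order $(\log\log\Lambda)^{-1/2}$, instead of $(\log\Lambda)^{-1/2}$. This limit applies to every method, even when the profiles are known.

## V. Conclusion, Perspectives

A single filter decouples PSF unmixing at every positive separation. It gives global stability of least squares, uniformly in the number of spikes, and global linear convergence of blockwise variable projection. Its gain is optimal for the kernels of Section IV, and it matches the true conditioning of inhomogeneously broadened lines.

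Theorem 5 does not show that (3) is the best stability constant for a fixed parametric family, such as pure Voigt profiles, and we leave that constant undetermined. The gain is very large when $\Delta$ is far below the widths, so the algorithms then need very accurate data. Non-radial and band-limited kernels are outside Definition 1.

## Appendix A: Proof of Theorem 1

All constants below are independent of $r$, of the cell, and of $K$ once $K$ exceeds a fixed threshold. Since $h$ vanishes below $\omega_0$, we work on $\omega\ge\omega_0$.

### A. One Kernel

Put $M_x=Me^{-s_x/r^2}$, $N=r^2M_x^2$ and $v=\omega/M_x$. From $M_x\ge Kr^{-2/(2-\alpha)}$ we get
$$N\ge K^2,\qquad M_x^\alpha\le K^{\alpha-2}N,\qquad 1/r\le M_x\le N^{1/\alpha}.\tag{8}$$
By (2), $h|\hat g_x|=\kappa\, e^{-N\Phi(v)}$, where
$$\Phi(v)=\Phi_0(v)+\psi_x(M_xv)/N,\qquad\Phi_0(v)=v^2\big(\log v-\tfrac12\big).$$
We have $\Phi_0'(1)=0$ and $\Phi_0''=2+2\log v$. Moreover,
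$$\Phi_0(v)-\Phi_0(1)-\tfrac12(v-1)^2=v\,(v\log v-v+1)\ge0 .$$
By (A1) and (8), $|(v\partial_v)^j(\Phi-\Phi_0)|\le C_0K^{\alpha-2}v^\alpha$ for $j\le J$.

For large $K$ it follows that $\frac12\le\Phi''\le4$ on $[\frac12,2]$, and that $\Phi$ has a critical point $v_x\in[\frac34,\frac54]$. Outside $[\frac12,2]$ we have $\Phi(v)-\Phi(1)\ge\frac14(v-1)^2$, because $\alpha<2$. So $\Phi(v)-\Phi(v_x)\ge c(v-v_x)^2$ throughout.

Define the carrier frequency $\omega_x=M_xv_x$, the local variable $u=r(\omega-\omega_x)=\sqrt N(v-v_x)$, and
$$\phi_x=N\big(\Phi(v)-\Phi(v_x)\big),\qquad G_x=\kappa\,e^{-\phi_x}.$$
Then $h\hat g_x$ is a nonzero multiple of $G_x$, and $rω_x\ge3K/4\ge1$. We record two facts.

1. Everywhere $\phi_x\ge cu^2$. For $|u|\le\sqrt N/4$ we have $\phi_x\le2u^2$ and $\kappa=1$.
2. The quantities $\omega/\omega_x$, $\omega_x/\omega$, $\partial_u^j\phi_x$ and $\partial_u^j\kappa$, for $1\le j\le n$, are bounded in modulus by $C(1+|u|)^C$.

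Fact 1 follows from the bounds on $\Phi$. For $|u|\le\sqrt N/4$, Fact 2 follows from $|\partial_u\phi_x|\le4|u|$ and $\partial_u^j\phi_x=N^{1-j/2}\Phi^{(j)}(v)$. For $|u|>\sqrt N/4$, each listed quantity is bounded by a polynomial in $N$, $v$, $1/v$ and $1/r$. These four are polynomially bounded in $u$, by (8) and the inequalities $N\le16u^2$, $v\le2+|u|$ and $1/v\le M_x/\omega_0$.

*Localization criterion.* Suppose that a smooth radial function $F$, vanishing for $\omega\le\omega_0$, satisfies for some $a\ge0$
$$|\partial_u^jF|\le Ca\,e^{-cu^2}\quad(0\le j\le n),\qquad\int_{-1}^1|F|^2du\ge ca^2.\tag{9}$$
A partial derivative in $\xi$ of order $j\ge1$ is a sum of terms $r^i\,\partial_u^iF\cdot O(\omega^{i-j})$ with $1\le i\le j$. Since $1/\omega\le r\,\omega_x/\omega$, Fact 2 gives
$$|\nabla_\xi^jF|\le Ca\,r^je^{-cu^2},\qquad0\le j\le n.\tag{10}$$
In polar coordinates, the factor $(\omega/\omega_x)^{n-1}$ is polynomially bounded in $u$, and is bounded below for $|u|\le1$. Therefore $\|\nabla_\xi^nF\|\le Cr^n\|F\|$. By Plancherel's theorem, the inverse transform of $F$ is $Cr$-localized at $0$.

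Facts 1 and 2 show that $G_x$ satisfies (9) with $a=1$. This proves the theorem for a single spike.

### B. Two Kernels with a Common Center

Let $F$ be a real linear combination of $G_x$ and $G_{x'}$. We keep the variable $u$ attached to $x$, and put $u'=r(\omega_{x'}-\omega_x)$. By Facts 1 and 2,
$$\omega^{(n-1)/2}G_x/\|G_x\|\le C\sqrt r\,e^{-cu^2},$$
and likewise for $x'$ with $u-u'$ in place of $u$. The normalized inner product of $G_x$ and $G_{x'}$ is thus at most $Ce^{-cu'^2}$. Fix $U$ such that this is at most $\frac12$ for $|u'|\ge U$, and require $K\ge4(U+1)$.

If $|u'|\ge U$, both terms of $F$ have norm at most $\sqrt2\|F\|$. The claim then follows from the single-kernel case and the triangle inequality.

Suppose $|u'|<U$. The difference $\phi_{x'}-\phi_x$ equals $\chi$ up to a constant, and by Fact 1 it is bounded for $|u|\le1$. Put $\tilde\chi=\chi-\chi(\omega_x)$ and $\lambda=\max_{|u|\le1}|\tilde\chi|$. Then
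$$\lambda\le C,\qquad e^{-\phi_x-\tilde\chi}\le Ce^{-\phi_{x'}}\le Ce^{-cu^2},\tag{11}$$
and for some real $a_0,a_1$,
$$F=G_x\big(a_0+a_1(e^{-\tilde\chi}-1)\big).$$
We claim that
$$|\partial_u^j\tilde\chi|\le C\lambda\exp\big(C|u|^{3/2}\big),\qquad0\le j\le n.\tag{12}$$

Let $R=r\omega_x$, $\zeta=R\log(\omega/\omega_x)=R\log(1+u/R)$ and $Q(\zeta)=\sum_{j=1}^J|\partial_\zeta^j\tilde\chi|$. Since $\partial_\zeta=\mathcal D/R$, (A2) gives $|\partial_\zeta^{J+1}\tilde\chi|\le C_0Q/R$. Grönwall's inequality then yields $Q(\zeta)\le Q(0)e^{C|\zeta|}$.

The interval $|\zeta|\le\frac12$ lies inside $|u|\le1$. On it, the Taylor polynomial of degree $J$ of $\tilde\chi$ has maximum modulus at least $cQ(0)$, by equivalence of norms. The remainder is at most $CQ(0)/R$. For large $K$ we obtain $Q(0)\le C\lambda$.

If $u\ge-R/2$, then $|\zeta|\le2|u|$. Otherwise $|\zeta|\le2|u|\log(\omega_x/\omega)\le C|u|\log(2+|u|)$ by Fact 2. Since $\partial_u=e^{-\zeta/R}\partial_\zeta$ and $\tilde\chi$ vanishes at $\zeta=0$, (12) follows.

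Next, $|e^{-\tilde\chi}-1|\le|\tilde\chi|(1+e^{-\tilde\chi})$. Each derivative of $e^{-\tilde\chi}$ equals $e^{-\tilde\chi}$ times a polynomial, without constant term, in the derivatives of $\tilde\chi$. With Facts 1 and 2, (11) and (12), this proves the first half of (9) for $a=|a_0|+|a_1|\lambda$.

On $[-1,1]$, the factor $a_0+a_1(e^{-\tilde\chi}-1)$ equals $a_0$ at $u=0$, and differs from $a_0$ by at least $c|a_1|\lambda$ at some point. Its maximum modulus is therefore at least $ca$. It is $Ca$-Lipschitz there, and $G_x\ge e^{-2}$. This proves the second half of (9), and the criterion applies.

### C. Distinct Centers

Take $\tau'=0$ and multiply (6) by $h$. As in the proof of Lemma 2, each of the two terms has norm at most $2\|h\hat f\|$. It suffices to show that each is the transform of a function $Cr$-localized at $\{0,\tau\}$. The first term is a translate of the case just treated. The second is a multiple of $mG_{x'}$.

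Now let $u$ be the local variable of $x'$. On the ray $\xi=\omega\vartheta$, with $|\vartheta|=1$, the function $m+1$ is a unimodular multiple of $e^{-i\nu u}$, where $\nu=\tau\cdot\vartheta/r$. The squared distance from $e^{-i\nu u}$ to the constants in $L^2(-1,1)$ is $2(1-\sin^2\nu/\nu^2)\ge c\min(1,\nu^2)$. Also, $|m(\omega_{x'}\vartheta)|\le|m(\omega\vartheta)|+\min(2,|\nu|)$ for $|u|\le1$. Averaging over $\vartheta$, we obtain
$$\|mG_{x'}\|\ge ca\|G_{x'}\|,\qquad a^2=\operatorname{avg}_\vartheta|m(\omega_{x'}\vartheta)|^2+\min\big(1,|\tau|^2/r^2\big).$$

If $|\tau|\ge r$, then $a\ge1$. The function $mG_{x'}$ is the difference of two filtered kernels, centered at $\tau$ and at $0$, each of norm at most $C\|mG_{x'}\|$. The triangle inequality concludes.

If $|\tau|<r$, then $|\nabla^jm|\le C|\tau|^j\le Car^j$ for $j\ge1$, and $|m(\omega\vartheta)|\le|m(\omega_{x'}\vartheta)|+a|u|$. Leibniz's rule and (10) for $G_{x'}$ give
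$$\|\nabla^n(mG_{x'})\|\le Car^n\|G_{x'}\|\le Cr^n\|mG_{x'}\|.$$
This completes the proof of Theorem 1. ∎

## Appendix B: Admissible Kernels

*A criterion for (A3).* Assume (A1). Suppose that $|\chi|\le C|x-x'|$ on $B$, and that the distance from $\chi$ to the constants in $L^2(B)$ is at least $c|x-x'|$. The exponential is bi-Lipschitz on bounded sets, so the same lower bound holds for $e^{-\chi}$. Hence
$$\|y\hat g_x-y'\hat g_{x'}\|_{L^2(B)}\ge c\|y-y'e^{-\chi}\|_{L^2(B)}\ge c|y'||x-x'|.$$
Moreover, $|y-y'|\le C\|y-y'e^{-\chi}\|_{L^2(B)}+C|y'||x-x'|$. Together these give (A3).

*Family 1.* Condition (A1) holds with $\alpha$ the largest exponent below $2$, or $\alpha=1$ if there is none. Here $\chi=\sum_l(x_l'-x_l)\omega^{\alpha_l}$, and $\prod_l(\mathcal D-\alpha_l)$ annihilates $\mathcal D\chi$. This gives (A2) once $J$ is at least the number of exponents. The criterion applies because $1$ and the $\omega^{\alpha_l}$ are linearly independent.

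*Dilations.* Let $g_x(t)=g(t/x)$ and $\Psi=-\log|\hat g|$. Suppose that, for some $\gamma<2$ and all large $\omega$, the function $\Psi$ is smooth and
$$|\mathcal D^2\Psi|\ge c\,\omega^\gamma,\qquad|\mathcal D^j\Psi|\le C_j\,\omega^\gamma\quad(j\ge2).\tag{13}$$
For $\omega_0$ large, (A1) holds with $b=0$ and any $\alpha\in(0,2)$ with $\alpha\ge\gamma$. We also have
$$\mathcal D\chi(\omega)=\int_x^{x'}(\mathcal D^2\Psi)(v\omega)\,\frac{dv}v,$$
and the integrand has constant sign. So $|\mathcal D\chi|\asymp|x-x'|\omega^\gamma$ and $|\mathcal D^{J+1}\chi|\le C|x-x'|\omega^\gamma$. This gives (A2) and the criterion for (A3). The Gaussian $g=e^{-|t|^2}$ is handled identically, with $\gamma=2$, $s_x=x^2/4$ and $\psi_x$ constant.

*Family 2.* Here $\hat g$ is proportional to $\omega^{\mu-n/2}K_{\mu-n/2}(\omega)$. The large-argument expansion of the modified Bessel function, which may be differentiated [16], gives $\Psi=\omega+c'\log\omega+c''+O(1/\omega)$. So (13) holds with $\gamma=1$.

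*Family 3.* Let $g=e^{-|t|^\mu}$, where $\mu$ is not an even integer. The singularity at the origin gives the asymptotic expansion [17, Ch. 4]
$$\hat g(\omega)\sim2\sum_{k\ge1}\frac{(-1)^{k+1}(k\mu)!}{k!}\,\sin\frac{\pi k\mu}2\;\omega^{-1-k\mu}.$$
It may be differentiated termwise, since the same result applies to $(t\partial_t)^jg$. The term $k=1$ is nonzero. The next nonzero term is $k=2$ if $\mu$ is not an integer, and $k=3$ if $\mu$ is odd. Hence (13) holds with $\gamma=-\mu$ or $\gamma=-2\mu$, respectively.
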